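# Separation-Utility Frontier for Sequence Targets: An Exact Limit by Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Separation, or equalized odds, asks that a prediction be independent of a sensitive attribute once the true outcome is known. We determine its price when the outcome is a long sequence of tokens observed through memoryless noise. The tokens may be dependent, and both their law and the noise may vary across individuals and groups. Under overlap and identifiability conditions, the frontier between mutual information per token and conditional mutual information (CMI) converges to the value of a linear program over partitions of the population. At vanishing violation, this program is a multi-marginal optimal transport problem whose reward is a rate of Blackwell redundancy. The formula gives a necessary and sufficient condition for a strict trade-off. For homogeneous groups, it also shows that any gain over exact separation requires disclosure: an auditor can rule out a group, with vanishing error, for a positive fraction of individuals. For independent tokens we construct the auditor explicitly and determine the length-$n$ frontier within $O(\sqrt{n\log n})$. An example shows that mixing cannot replace overlap.

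## 1 Introduction

A transcript or a tagged document is a sequence $Y^n=(Y_1,\dots,Y_n)$ that belongs to one individual with one sensitive attribute $Z$. A prediction $U$ satisfies **separation** [2] if $U\perp Z\mid Y^n$. Xu [1] places predictors on an information plane with coordinates
$$v(U)=I(U;Z\mid Y^n),\qquad u(U)=I(U;Y^n),$$
proves that the randomized frontier is concave, and gives sufficient conditions for a strict trade-off. That work singles out high-cardinality outputs as an obstacle, and leaves open both high-dimensional targets and a full criterion for strictness. This paper finds the frontier, and the criterion, for sequence targets.

**Why sequences are different.** Utility grows linearly in $n$, but violation never exceeds $H(Z)$. A predictor may spread a small group dependence over many tokens, concentrate it on a few, or hide it in long-range correlations. Because all tokens share one $Z$, the budget does not split into per-token budgets.

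**The answer.** An optimal predictor assigns each individual to a random *cohort* and satisfies separation within each cohort. It earns the information rate that all members of the cohort can supply, and pays the information that cohort membership carries about $Z$. We prove that no predictor does asymptotically better.

### 1.1 Related Works

**Frontiers for a single target.** Hardt et al. [2] solve the binary problem. Wang et al. [4] describe multi-class accuracy frontiers through Blackwell's comparison of experiments [3], by a program that grows with the number of labels. For statistical parity, optimal predictors are Wasserstein barycenters [11–13]. We obtain a transport principle for separation, in which the transported objects are channels.

**Blackwell redundancy.** The closest work is by Kolchinsky. He defined the largest information in a common garbling of several channels [5], identified it with the zero-CMI end of a "redundancy bottleneck" curve [6], and solved the Gaussian case [7]. Rauh et al. [8] proved that the two-source quantity is additive over independent systems. This settles exact separation for two homogeneous groups with independent tokens, but not positive violation. Gács and Körner [9] proved that approximate agreement does not raise the common-information rate of independent samples. We know of no earlier limit formula for the whole curve, even for independent tokens.

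**Techniques.** Our converse uses the fact that conditioning on a low-entropy variable nearly preserves most per-letter Markov relations, as in the change-of-measure method of Tyagi and Watanabe [10]. Averaging over the position of a cut is in the spirit of zero–one laws for mixing coefficients [16]. Our formula for homogeneous groups is a weighted form of hypergraph entropy [14]. The saturation of leakage under many observations is studied in [15].

### 1.2 Contributions

- **The limiting frontier.** Theorem 2.3 gives the frontier at every positive budget, for any finite number of groups, dependent tokens, unequal base rates and individual noise levels.
- **A criterion for strictness.** Vanishing violation is free exactly when the Blackwell type of the noise is independent of the group, given the token law (Theorem 2.7).
- **What a CMI budget buys.** For homogeneous groups, approximate separation improves the rate only through near-certain disclosure (Theorem 2.8).
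- **Finite-length guarantees.** For independent tokens, an explicit auditor has Gaussian error bounds (Theorem 3.2).

## 2 Methods: The Frontier for Long Sequences

Section 2.1 states the formula, Section 2.2 decides strictness, and Section 2.3 describes how the budget is spent.

**Setting and notation.** Let $Z\in[m]$ with $m\ge2$ and $\pi_z=\mathbb P(Z=z)>0$. The token alphabet $\mathcal Y$ has $2\le k<\infty$ letters, and the feature space $\mathcal X$ is Polish. Each individual has a random *profile* $\Theta=(P,W)$, which may depend on $Z$. Here $P$ is a stationary ergodic law on $\mathcal Y^{\mathbb Z}$ with entropy rate $h(P)$, and $W$ is a channel from $\mathcal Y$ to $\mathcal X$. Given $(Z,\Theta)$, the sequence $Y$ has law $P$. Given also $Y$, the features $X_i\sim W(\cdot\mid Y_i)$ are independent.

A predictor computes $U$, in any Polish space, from $(X^n,Z)$ and private randomness. This class contains the deterministic and revealed-randomized predictors of [1], and also their soft randomized policies. The frontier is
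$$U_n^\star(v)=\sup\{I(U;Y^n): I(U;Z\mid Y^n)\le v\}.$$
Logarithms are natural and $h_2$ is the binary entropy. We write $P_I$ for the marginal of $P$ on coordinates $I$. Unless stated otherwise, we assume the following.

- **(A1) Overlap.** Almost surely, $P$ gives every letter positive probability and $P_{\le0}\otimes P_{>0}\ll P$.
- **(A2) Channel family.** Either (a) $W$ takes countably many values, or (b) $\mathcal X$ is finite and $W$ almost surely has linearly independent rows.
- **(A3) Identifiability.** $\Theta$ is almost surely a function of $(Z,X_1,X_2,\dots)$.

Condition (A1) says that an independent past and future can be joined. It holds for every finite-order Markov chain with positive transitions, hence for the stationary law of any finite-context softmax language model. Condition (A3) holds, for example, when $Z$ determines $\Theta$, or when $Z$ determines a channel with linearly independent rows. It is used only for achievability.

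### 2.1 The Limiting Frontier

A channel $V$ is a *garbling* of $W$ if $V=WK$ for a Markov kernel $K$. Write $W^L$ for $L$ independent uses of $W$.

**Definition 2.1 (Shared rate).** For a finite set $S$ of channels, let $\mathcal G_L(S)$ consist of the finite-output channels on $\mathcal Y^L$ that are garblings of $W^L$ for every $W\in S$. With $Y\sim P$ and $U\sim V(\cdot\mid Y^L)$, put
$$e_L(P;S)=\inf_{V\in\mathcal G_L(S)}H(Y^L\mid U),\qquad e(P;S)=\lim_{L\to\infty}\frac{e_L(P;S)}L,\qquad R(P;S)=h(P)-e(P;S).$$

Product channels show that $e_L$ is subadditive, so the limit exists and equals $\inf_L e_L/L$. Thus $R$ is the Blackwell redundancy [5] per token. It is non-increasing in $S$, and $R(P;\{W\})$ is the ordinary mutual information rate.

**Definition 2.2 (Cohort plan).** A *cohort plan* is a random vector $C=(P,w,W_1,\dots,W_m)$, where $w$ is a probability vector on $[m]$, with the following property: if $Z$ is drawn from $w$, then $(Z,P,W_Z)$ has the population law of $(Z,P,W)$. Put $S(C)=\{W_z:w_z>0\}$. The *value* of the plan is $\mathbb E\,R(P;S(C))$, and its *cost* is
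$$I(C;Z\mid P)=H(Z\mid P)-\mathbb E\,H(w).$$

The value, the cost and the population constraint are all affine in the law of $C$.

**Theorem 2.3 (Cohort formula).** *For every $v>0$,*
$$\boxed{\ \lim_{n\to\infty}\frac{U_n^\star(v)}n=F(v):=\max_{C:\ I(C;Z\mid P)\le v}\mathbb E\,R(P;S(C)).\ }$$
*The maximum is attained for every $v\ge0$, and $F$ is concave and continuous on $[0,\infty)$. The number $F(0)$ is the largest limiting utility per token of predictors whose violation tends to zero.*

See Appendices A.1–A.4 for the proof. It also shows that $e_L/L$ converges uniformly in $S$, so the reward can be approximated by a fixed block length.

**Corollary 2.4 (Optimal transport at vanishing violation).** *Let $\mu_{z,P}$ be the law of $W$ given $(Z=z,P)$. Then*
$$F(0)=\max\ \mathbb E\,R\bigl(P;\{W_z:\mathbb P(Z=z\mid P)>0\}\bigr),$$
*where, given $P$, the channels $(W_z)_z$ range over all couplings of the laws $\mu_{z,P}$.*

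Each individual is therefore matched with counterparts in the other groups, and is served at the rate they share. The same principle governs deployment metrics such as token error rate.

**Proposition 2.5 (Per-token losses).** *Let $\mathcal A$ be finite and $d:\mathcal Y\times\mathcal A\to[0,1]$. Let $D(P;S)$ be the limit of the infimal expected loss per token over channels in $\mathcal G_L(S)$ with outputs in $\mathcal A^L$. For $v>0$, the infimal expected loss per token of predictors $U\in\mathcal A^n$ with violation at most $v$ converges to $\min\mathbb E\,D(P;S(C))$, taken over plans of cost at most $v$.*

Both statements are proved in Appendix A.4.

### 2.2 Deciding Whether the Trade-off Is Strict

The *type* $[W]$ is the law of the posterior produced by $W$ under the uniform prior. Two channels have the same type exactly when each is a garbling of the other [3]. The unconstrained rate is $F(\infty)=\mathbb E\,R(P;\{W\})$.

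One might expect memory in $P$ to conceal a difference between two channels at negligible cost. Under overlap it cannot.

**Lemma 2.6 (Equality of rates).** *Let $W\in S$. Then $R(P;S)=R(P;\{W\})$ if and only if $W$ is a garbling of every member of $S$.*

**Theorem 2.7 (Strictness criterion).** *We have*
$$F(0)=F(\infty)\quad\Longleftrightarrow\quad[W]\perp Z\mid P.$$
*If this independence fails, every sequence of predictors with vanishing violation loses a positive amount of utility per token.*

See Appendix A.5 for both proofs.

### 2.3 How the Budget Is Spent

Call the groups *homogeneous* if $P$ is non-random and $W=W_Z$ for fixed channels $W_1,\dots,W_m$. For nonempty $S\subseteq[m]$, write $R(S)=R(P;\{W_z:z\in S\})$.

**Theorem 2.8 (Gains require disclosure).** *Suppose the groups are homogeneous.*

1. *For every $v\ge0$, including $v=0$,*
$$\lim_{n\to\infty}\frac{U_n^\star(v)}n=\max\{\mathbb E\,R(S):\ S\text{ a random subset of }[m],\ Z\in S,\ I(S;Z)\le v\}.\tag{1}$$
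2. *The initial slope is finite:*
$$F'(0+)=\max_{\emptyset\ne S\subsetneq[m]}\frac{R(S)-R([m])}{\log(1/\pi(S))}.$$
3. *Let $U_n$ be any predictors with $I(U_n;Y^n)/n\to u$. Along a subsequence, there are nonempty lists $S_n\subseteq[m]$, computed from $(U_n,Y^n)$, with*
$$\mathbb P(Z\notin S_n)\to0,\qquad\lim\mathbb E\,R(S_n)\ge u.$$

See Appendix A.6 for the proof. If $u>R([m])$, part 3 implies, along that subsequence,
$$\liminf\ \mathbb P(S_n\ne[m])\ \ge\ \frac{u-R([m])}{\max_zR(\{z\})-R([m])}.$$
With two groups, the auditor names the group of at least this fraction of the population. A small CMI budget limits how many people are identified, but it does not limit the certainty of the identification.

## 3 An Explicit Auditor at Finite Length

In this section the groups are homogeneous, $\mathcal X$ is finite, and the tokens are independent with a positive law $p$. Let $I_\cap(S)=H(p)-e_1(P;\{W_z:z\in S\})$ be the one-letter redundancy.

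### 3.1 Splitting the Log Score

**Lemma 3.1 (Dual certificates).** *For each nonempty $S$, there are numbers $\alpha_{S,z}(x)$ and bounded Borel functions $\lambda_{S,z}(q,y)$, $z\in S$, such that for every probability vector $q$ on $\mathcal Y$ and all $x,y,z$,*
$$\sum_{z\in S}\lambda_{S,z}(q,y)\ge\log\frac{q(y)}{p(y)},\qquad\sum_{y}p(y)W_z(x\mid y)\lambda_{S,z}(q,y)\le\alpha_{S,z}(x),\qquad\sum_{z,x}\alpha_{S,z}(x)=I_\cap(S).$$

The certificates come from linear programs that do not depend on $n$; see Appendix B.1. Given any predictor $U$, any forecasts $q_i=q_i(U,Y^{i-1})$ and a threshold $t>0$, the auditor computes
$$T_{S,z}=\sum_{i=1}^n\lambda_{S,z}(q_i,Y_i)-n\sum_x\alpha_{S,z}(x),\qquad\widehat S=\{z:T_{S,z}\le t\text{ for every }S\ni z\}.$$

### 3.2 Guarantees

**Theorem 3.2 (Finite-length frontier).** *We have $R(S)=I_\cap(S)$. There are constants $c_1,c_2>0$, depending only on the population, such that*
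$$\mathbb P(Z\notin\widehat S)\le2^me^{-c_1t^2/n},\qquad\sum_{i=1}^n\log\frac{q_i(Y_i)}{p(Y_i)}\le nI_\cap(\widehat S)+mt\quad\text{whenever }\widehat S\ne\emptyset,$$
*and, for all $n\ge2$ and $v\ge0$,*
$$nF(v)\le U_n^\star(v)\le nF(v)+c_2\sqrt{n\log n}.$$

See Appendix B.2 for the proof. The score bound holds for each individual separately, and the auditor never estimates a distribution on $\mathcal Y^n$.

## 4 Worked Examples

**Example 4.1 (A Wasserstein price).** Let $P$ be non-random, and let the channels in the population be totally ordered by garbling. Write $I_W=R(P;\{W\})$. Then $R(P;S)=\min_{W\in S}I_W$. The quantile coupling maximizes the probability that this minimum exceeds $t$, for every $t$ at once. Hence
$$F(0)=\int_0^\infty\min_z\mathbb P(I_W>t\mid Z=z)\,dt.$$
For two equally large groups, $F(\infty)-F(0)$ is exactly **half the 1-Wasserstein distance** between their laws of $I_W$.

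For instance, take independent fair bits and erasure noise. Everyone in group 1 observes each bit with probability $1/2$. In group 2, half the people observe each bit with probability $1/4$, and half with probability $3/4$. Then $X_1\perp Z\mid Y_1$, so separation is free for one token. For long sequences, the rate falls from $\frac12\log2$ to $\frac38\log2$.

**Example 4.2 (A universal shape).** Take two homogeneous groups, with $W_2$ a garbling of $W_1$. The list $\{2\}$ earns no more than $\{1,2\}$ and can be merged with it. So (1) exposes a fraction $t\in[0,1]$ of group 1, giving the parametric curve
$$v=h_2(\pi_2)-(1-\pi_1t)\,h_2\Bigl(\frac{\pi_2}{1-\pi_1t}\Bigr),\qquad F=R(\{2\})+\pi_1t\bigl(R(\{1\})-R(\{2\})\bigr).$$
Up to an affine change of utility, it depends only on the group sizes.

**Example 4.3 (Token laws that reveal the group).** Suppose $W=W_Z$ and $P$ determines $Z$. Every plan has cost zero, so every fixed positive budget attains the unconstrained rate. Exact separation is different. All words have positive probability in every group, so an exactly separated predictor is a common garbling, and
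$$\limsup_n U_n^\star(0)/n\le\mathbb E\,R(P;\{W_1,\dots,W_m\}).$$
By Lemma 2.6, this is below $F(0)$ unless all channels have the same type.

**Proposition 4.4 (Mixing cannot replace overlap).** *There are two homogeneous groups, with deterministic channels and a 1-dependent Markov law $P$, such that $R([2])=\log2$ while $U_n^\star(v)/n\to3\log2$ for every $v>0$. Formula (1) fails for this population.*

The construction is in Appendix C.

## 5 Conclusion

For long sequences, the separation-utility frontier reduces to a problem about how to partition the population. Its endpoint is an optimal transport problem, and it is flat exactly when the type of noise is independent of the group given the token law. For homogeneous groups, all utility beyond exact separation comes from disclosure.

**Open challenges.** *Hidden profiles:* without (A3), the function $F$ remains an upper bound, and we do not know the true limit. *Smaller budgets:* Example 4.3 leaves a transition between $v=0$ and fixed $v>0$ that we have not determined. *Noise with memory:* Proposition 4.4 can be read as independent tokens seen through a two-token window, so such noise needs a different formula.

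## A Appendix to Section 2

We use four standard facts.

- **(F1)** $H(Y^n)/n\to\bar h:=\mathbb E\,h(P)$, by the ergodic decomposition of entropy rate [17].
- **(F2)** Mutual information is lower semicontinuous under weak convergence on Polish spaces [18].
- **(F3)** If two finite laws of $(A,A')$ are within $\varepsilon\le1/2$ in total variation, their values of $H(A\mid A')$ differ by at most $\varepsilon\log a+h_2(\varepsilon)$, where $a$ is the alphabet size of $A$ [19].
- **(F4)** A continuous function, minimized over the nonempty sections of a compact set, has a Borel minimizer [20].

The function $e_L$ is Borel. In case (a) it is upper semicontinuous in $P$ for each $S$. In case (b) it is an infimum, over output sizes, of minima covered by (F4).

Write $T$ for the shift, $B=\{1,\dots,L\}$ and $Y^\circ=Y_{\mathbb Z\setminus B}$.

### A.1 Removing the Context by Pasting

Let $\nu$ be a law of $(Q,Y)$ with $Y\sim P$. Call it *$L$-local for $W$* if, for some kernel $K$,
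$$\nu(dq\mid y)=\int K(dq\mid x,y^\circ)\,W^L(dx\mid y_B)\qquad\text{for }P\text{-almost every }y.\tag{2}$$
Such a kernel may use the true context $y^\circ$, which a predictor cannot see. The next lemma removes this advantage.

Put $P^t=P_{\le t}\otimes P_{>t}$. For $L\ge2$, define
$$\kappa_g=\Bigl\|\frac1g\sum_{t=0}^{g-1}P^t-P\Bigr\|_{\rm TV},\qquad\delta_L(P)=2\log(2k)\min_{1\le g\le L/2}\Bigl(\frac gL+\kappa_g\Bigr).$$
Let $\mathcal Q_L$ be the set of probability vectors on $\mathcal Y^L$ with all entries at least $\frac12k^{-L}$.

**Lemma A.1.** *Under (A1), $\delta_L(P)\to0$ boundedly. If $Q\in\mathcal Q_L$ and $\nu$ is $L$-local for every $W\in S$, then*
$$e_L(P;S)\le\mathbb E_\nu[-\log Q(Y_B)]+L\delta_L(P).$$

*Proof.* If $f=dP^0/dP$, then $dP^t/dP=f\circ T^t$. The $L^1$ ergodic theorem gives $\kappa_g\to0$, which proves the first claim.

By (A1) and induction, making finitely many independent cuts in $P$ gives a law absolutely continuous with respect to $P$. In particular, every word has positive probability.

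Fix $g\le L/2$. Draw $s$ uniformly from $\{0,\dots,g-1\}$ and, independently, $t$ uniformly from $\{L-g+1,\dots,L\}$. Form $Y'$ by keeping $Y$ on $(s,t]$ and using fresh independent samples from $P_{\le s}$ and $P_{>t}$ elsewhere. Given $(s,t)$, its law is $P_{\le s}\otimes(P^t)_{>s}\ll P$. Averaging over $t$ brings this within $\kappa_g$ of $P^s$. Averaging over $s$ then shows that the law of $Y'$ is within $2\kappa_g$ of $P$.

Draw $Q'\sim\nu(\cdot\mid Y')$. For every word $y$, the law of $Y'$ given $Y_B=y$ is absolutely continuous with respect to $P$, so (2) applies. It follows that the channel $Y_B\to Q'$ is a garbling of $W^L$, for each $W\in S$. To implement it, keep the observed features on $(s,t]$, generate the other features in $B$ from the fresh tokens, and apply $K$. The context of $Y'$ outside $B$ is entirely fresh, so it is known.

The words $Y_B$ and $Y'_B$ agree outside a fixed set of at most $2g$ positions. Quantizing $Q'$ ever more finely gives
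$$e_L(P;S)\le H(Y_B\mid Q')\le H(Y'_B\mid Q')+2g\log k\le\mathbb E[-\log Q'(Y'_B)]+2g\log k.$$
The loss lies in $[0,L\log(2k)]$. Replacing the law of $Y'$ by $P$ changes its expectation by at most $2\kappa_gL\log(2k)$. Minimize over $g$. ∎

### A.2 The Converse

**Proposition A.2.** *Assume (A1) and (A2). Let $U=U_n$ be predictors, possibly given $\Theta$, such that $I(U;Y^n)/n\to u$ and $\limsup I(U;Z\mid Y^n)\le v$ along a sequence of lengths. Then some cohort plan has cost at most $v$ and value at least $u$.*

*Proof.* Write $G=(Z,P,W)$. Give the set of channels the discrete topology in case (a), and the Euclidean topology in case (b).

**Step 1 (A statistic of the prediction and target).** Put $M=\lceil\sqrt n\rceil$. For each $L\ge2$ and $0\le i<n$, define
$$B_i=i+B,\qquad J_i=[1,n]\setminus\bigcup_{j\ge0}B_{i+jM},\qquad Q^i_L=\tfrac12\mathbb P(Y_{B_i}=\cdot\mid U,Y_{J_i})+\tfrac12k^{-L}.$$
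Let $Q^i=(Q_L^i)_{L\ge2}$, and let $\bar Y$ extend $Y^n$ by a fixed letter. The empirical measure
$$\nu_n=\frac1n\sum_{i=0}^{n-1}\delta_{(Q^i,\,T^i\bar Y)}$$
is a function of $(U,Y^n)$ and lies in a compact metrizable space.

Let $\tau$ be independent and uniform on $\{0,\dots,n-1\}$. The law of $(G,T^\tau X,T^\tau Y)$ does not depend on $n$. By tightness, along a subsequence,
$$(G,\nu_n,Q^\tau,T^\tau X,T^\tau Y)\Longrightarrow(G,\nu,Q,X,Y).$$
The limit has two properties.

- (i) Given $(G,\nu)$, the pair $(Q,Y)$ has law $\nu$.
- (ii) $\nu$ is independent of $(X,Y)$ given $G$.

To check them, multiply a bounded continuous function of $(G,\nu_n)$ by a bounded continuous cylinder function of the shifted variables, and average over $\tau$. Property (i) follows from the definition of $\nu_n$. Property (ii) follows from the ergodic theorem, since $(X,Y)$ is ergodic given $G$. Together they show that the $Y$-marginal of $\nu$ is $P$.

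**Step 2 (Violation).** By data processing,
$$I(\nu_n;Z)\le I(Y^n;Z)+I(U;Z\mid Y^n)\le I(P;Z)+v+o(1).$$
Use (F2), and the fact that $\nu$ determines $P$, to obtain
$$I(\nu;Z\mid P)\le v.\tag{3}$$

**Step 3 (Utility).** Fix $L$. For $i\le n-L$, the set $J_i$ contains $[1,i]$, so
$$\mathbb E[-\log Q_L^i(Y_{B_i})]\le\log2+\sum_{j\in B_i}H(Y_j\mid U,Y^{j-1}).$$
Summed over $i$, the entropy terms total at most $L\,H(Y^n\mid U)$. The loss is bounded and continuous, so (F1) gives
$$\mathbb E[-\log Q_L(Y_B)]\le\log2+L(\bar h-u).\tag{4}$$

**Step 4 (Conditioning on $\nu$ preserves locality).** Fix $L$ and $r$. Let $\alpha$ be a finite-valued function that is almost surely continuous at $\nu$, and put $A=\alpha(\nu_n)$. For $i\le n-L$, let
$$a_i=I(A;Y_{B_i}\mid U,X,G,Y_{J_i}).$$
For large $n$ we have $J_{i+M}=J_i\cup B_i$. The $a_i$ therefore telescope along each residue class modulo $M$, and
$$\sum_ia_i\le M\,H(A)=o(n).\tag{5}$$

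Let $\partial_i=[i+1-r,i+L+r]\setminus B_i$, and put $H^\circ=H(Y_B\mid X_B,Y^\circ,G)$. If $r\le i\le n-L-r$ and $M\ge L+r$, then $\partial_i\subseteq J_i$. For such $i$,
$$\begin{aligned}H(Y_{B_i}\mid A,Q^i_L,X_{B_i},Y_{\partial_i},G)&\ge H(Y_{B_i}\mid A,U,X,Y_{J_i},G)\\&=H(Y_{B_i}\mid X,Y_{J_i},G)-a_i\\&\ge H^\circ-a_i.\end{aligned}$$
The equality uses $U\perp Y\mid(X,G)$. The last inequality conditions on all tokens outside $B_i$, after which the features outside $B_i$ are irrelevant.

Average over $i$, and drop the conditioning on $\tau$, which can only increase entropy. By (5) and (F2),
$$H(Y_B\mid\alpha(\nu),Q_L,X_B,Y_{\partial_0},G)\ge H^\circ.$$
Let $r\to\infty$, and refine $\alpha$ through partitions with null boundaries that generate the Borel sets. This gives
$$H(Y_B\mid\nu,Q_L,X_B,Y^\circ,G)\ge H^\circ,$$
so $(\nu,Q_L)\perp Y_B\mid(X_B,Y^\circ,G)$. Combined with (i) and (ii), this shows that almost surely, for every $L$, the $(Q_L,Y)$-marginal of $\nu$ is $L$-local for $W$.

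**Step 5 (The plan).** Set $w_z=\mathbb P(Z=z\mid\nu)$. Given $\nu$, draw each $W_z$ independently from the law of $W$ given $(\nu,Z=z)$, choosing it arbitrarily if $w_z=0$. Then $C=(P,w,W_1,\dots,W_m)$ is a cohort plan. Its cost is at most $v$ by (3).

By Step 4, the $(Q_L,Y)$-marginal of $\nu$ is almost surely $L$-local for every channel in $S(C)$. Lemma A.1 and (4) give
$$\mathbb E\,e(P;S(C))\le\frac{\mathbb E\,e_L(P;S(C))}L\le\bar h-u+\frac{\log2}L+\mathbb E\,\delta_L(P).\tag{6}$$
Let $L\to\infty$. ∎

Apply (6) to optimal exactly separated predictors for homogeneous groups with channel set $S$. This gives the uniform bound mentioned after Theorem 2.3:
$$0\le e_L(P;S)/L-e(P;S)\le\delta_L(P)+(\log2)/L.$$

### A.3 Achievability

**Proposition A.3.** *Given a cohort plan and $\varepsilon>0$, for all large $n$ there is a predictor with violation at most the cost plus $\varepsilon$, and utility per token at least the value minus $\varepsilon$.*

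*Proof.* It suffices to obtain errors that tend to zero with $\varepsilon$.

**Step 1 (Block channels).** By dominated convergence, choose a block length $L$ and an output size $N\ge2$ that achieve $\mathbb E\,e(P;S(C))$ within $\varepsilon$ per token. Choose a channel $V$ and kernels $K_z$, as Borel functions of $C$, such that $W_z^LK_z=V$ whenever $w_z>0$ and
$$H(Y_B\mid U_1,C)\le L\bigl(\mathbb E\,e(P;S(C))+2\varepsilon\bigr),\qquad U_1\sim V(\cdot\mid Y_B).$$
In case (b), use (F4). In case (a), fix for each $S$ a countable dense set of feasible $V$, with implementing kernels, and take the first nearly optimal one. The kernels then take countably many values.

**Step 2 (An ideal predictor).** Draw $C$ from its conditional law given $(Z,\Theta)$, using an independent uniform variable $\xi$. Skip $n_0$ tokens. Pass each later complete block of tokens independently through $V$, and let $U$ collect the outputs.

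We have $(U,Y)\perp Z\mid C$. Also $H(Z\mid Y^n)\to H(Z\mid P)$, because $Y_1,Y_2,\dots$ determine $P$. Hence
$$I(U;Z\mid Y^n)\le H(Z\mid Y^n)-H(Z\mid C)\longrightarrow I(C;Z\mid P).$$
Choose a finite quantization $A$ of $C$ with $H(Y_B\mid U_1,A)\le H(Y_B\mid U_1,C)+\varepsilon$. By stationarity,
$$H(Y^n\mid U)\le H(A)+(n_0+L)\log k+\frac nL\bigl(H(Y_B\mid U_1,C)+\varepsilon\bigr).$$
By (F1), the ideal predictor has the required performance for every fixed $n_0$.

**Step 3 (Implementation in case (a)).** By (A3), the countably valued kernel $K=K_Z$ is a function of $(Z,X_1,X_2,\dots,\xi)$. For large $n_0$, an estimate from $(Z,X^{n_0},\xi)$ equals $K$ with probability at least $1-\varepsilon$. Apply this estimate to each later block of features. The law of $(Z,Y^n,U)$ is within $\varepsilon$ of the ideal law, uniformly in $n$.

**Step 4 (Implementation in case (b)).** Mix $K=K_Z$ and $V$ with the uniform output law, with weight $\eta$. Then $W^LK=V$ still holds, and all entries are at least $\eta/N$.

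Let $\Xi$ be independent and uniform on the ball of radius $\sigma$ in the space of $k^L\times N$ matrices with zero row sums. For small $\eta$ and then small $\sigma$, the matrix $V+\Xi$ is a channel, and its block equivocation is within $\varepsilon$ of the original one. Step 2 applies to $V+\Xi$, with $\Xi$ appended to $C$.

Let $\Lambda$ be the pseudoinverse of $W^L$, so that $W^L\Lambda$ is the identity. Decrease $\sigma$ until, with probability at least $1-\varepsilon$, all entries of $\Lambda\Xi$ are below $\eta/(2N)$ in absolute value throughout the ball.

Let $\widehat K$ and $\widehat W$ be the conditional expectations of $K$ and $W$ given $(Z,X^{n_0},\xi)$, and let $\widehat\Lambda$ be the pseudoinverse of $\widehat W^L$. By (A3), martingale convergence and full rank, $\widehat K\to K$ and $\widehat\Lambda\to\Lambda$ almost surely as $n_0\to\infty$.

The real predictor applies $\widehat K+\widehat\Lambda\Xi$ to each later block if this matrix is stochastic, and gives a constant output otherwise. In the first case, its channel from token blocks to outputs is
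$$W^L\widehat K+W^L\widehat\Lambda\Xi.$$
This affine function of $\Xi$ converges to $V+\Xi$. The images of the uniform law on the ball therefore converge in total variation. Given $(Z,\Theta,Y,X^{n_0},\xi,\Xi)$, the output law depends only on this channel and $Y$. So, for large $n_0$, the law of $(Z,Y^n,U)$ is within $3\varepsilon$ of the ideal law, uniformly in $n$.

In both cases, apply (F3) to $H(Y^n\mid U)$ and $H(Z\mid U,Y^n)$. ∎

### A.4 Proofs of Theorem 2.3, Corollary 2.4 and Proposition 2.5

*Proof of Theorem 2.3.* First define $F$ by a supremum. A zero-cost plan exists: take $w_z=\mathbb P(Z=z\mid P)$ and independent $W_z\sim\mu_{z,P}$. Mixing plans shows that $F$ is concave. It is bounded, so it is continuous on $(0,\infty)$. For $0\le v'<v$, Propositions A.2 and A.3 give
$$F(v')\le\liminf_n U_n^\star(v)/n\le\limsup_n U_n^\star(v)/n\le F(v).$$
Let $v'\uparrow v$.

Now fix $v\ge0$. Diagonalizing Proposition A.3 gives predictors with limiting violation at most $v$ and limiting rate at least $F(v+)$. Proposition A.2 turns them into a plan of cost at most $v$ and value at least $F(v+)$. This proves attainment, continuity at zero and the interpretation of $F(0)$. ∎

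*Proof of Corollary 2.4.* A plan has cost zero exactly when $w_z=\mathbb P(Z=z\mid P)$ almost surely. The population constraint then says precisely that $W_z\sim\mu_{z,P}$ given $P$, whenever $w_z>0$. ∎

*Proof of Proposition 2.5.* The infimal block loss is subadditive, like $e_L$. In Appendix A.2, take $Q_L^i=U_{B_i}$, padded beyond $n$. Steps 1, 2 and 4 are unchanged. Equation (4) is replaced by the identity that the limiting block loss is $L$ times the limiting loss per token. Pasting changes the expected block loss by at most $2g+2\kappa_gL$, so Step 5 applies.

In Appendix A.3, use the output alphabet $\mathcal A^L$ and constant outputs on skipped positions. Expected loss adds over blocks and is continuous in total variation. The proof of Theorem 2.3 then applies, with convexity in place of concavity. ∎

### A.5 Proofs of Lemma 2.6 and Theorem 2.7

*Proof of Lemma 2.6.* If $W$ is a garbling of every member of $S$, then $\mathcal G_L(S)=\mathcal G_L(\{W\})$.

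Conversely, suppose the rates agree, and fix $W'\in S$. Choose channels in $\mathcal G_n(S)$ with equivocation at most $e_n(P;S)+1$, and realize their outputs $U$ from features $X^n$ drawn through $W$. Then
$$I(X^n;Y^n\mid U)=H(Y^n\mid U)-H(Y^n\mid X^n)=o(n).$$
Fix $r$, and now let $J_i=[1,n]\setminus\{i+j(r+1):j\ge0\}$. The chain rule along residue classes gives
$$\sum_{i=1}^nI(X^n;Y_i\mid U,Y_{J_i})\le(r+1)\,I(X^n;Y^n\mid U)=o(n).$$
Choose $i\in(r,n-r]$ for which the summand tends to zero.

Take a payoff $d(a,y)$ on a finite action set, and let
$$\operatorname{val}(W)=\sup_{a(\cdot)}\sum_y\int d(a(x),y)\,W(dx\mid y).$$
Let $\rho_r$ be the posterior of $Y_i$ given the $r$ tokens on each side, all of which have indices in $J_i$. Consider the decision problem with bounded payoff
$$d(a,Y_i)\prod_{y\ne Y_i}\rho_r(y).$$
If one observes $X_i$ and those neighbors, its optimal value is $\mathbb E[\prod_y\rho_r(y)]\operatorname{val}(W)$. By Pinsker's inequality, observing $(U,Y_{J_i})$ is worth at least this amount minus $o(1)$.

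The same joint law of $(U,Y)$ can be produced from features $X'$ drawn through $W'$. Hence $(U,Y_{J_i})$ is worth no more than $(X'_i,Y_{\mathbb Z\setminus\{i\}})$. The latter value does not depend on $i$ or $n$. Let $n\to\infty$ and then $r\to\infty$. Martingale convergence gives
$$\mathbb E\Bigl[\prod_y\rho_\infty(y)\Bigr]\bigl(\operatorname{val}(W)-\operatorname{val}(W')\bigr)\le0,$$
where $\rho_\infty$ is the posterior of $Y_0$ given all other tokens.

The event $\{\rho_\infty(Y_0)=0\}$ is $P$-null. It is therefore null under $P_{<0}\otimes P_0\otimes P_{>0}\ll P$. Under that product law, $\prod_y\rho_\infty(y)>0$ almost surely, so this inequality has positive $P$-probability as well.

Thus $\operatorname{val}(W)\le\operatorname{val}(W')$ for every finite decision problem. By Blackwell's theorem [3], this is equivalent to $W$ being a garbling of $W'$. ∎

*Proof of Theorem 2.7.* Every plan satisfies $R(P;S(C))\le R(P;\{W_Z\})$. If $F(0)=F(\infty)$, an optimal zero-cost plan has equality almost surely. By Lemma 2.6, all channels in $S(C)$ have the same type. So $[W]$ is a function of $C$, and $C\perp Z\mid P$ gives the claim.

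Conversely, suppose $[W]\perp Z\mid P$. Given $P$, draw a type, and then draw each $W_z$ from its law given $(Z=z,P)$ and that type. With $w_z=\mathbb P(Z=z\mid P)$, this plan has cost zero and value $F(\infty)$. The last assertion follows from Theorem 2.3. ∎

### A.6 Proof of Theorem 2.8

*Part 1.* A plan gives the list $S=\operatorname{supp}w$, with the same value and no greater cost. A list gives the plan $w_z=\mathbb P(Z=z\mid S)$, with the same cost and no smaller value. At $v=0$, all words have positive probability, so $U_n^\star(0)=H(Y^n)-e_n(P;\{W_1,\dots,W_m\})$.

*Part 2.* Since $Z\in S$, we have $I(S;Z)\ge\mathbb E\log(1/\pi(S))$. This gives the upper bound on the slope. For the lower bound, fix $S\ne[m]$. Assign it to a fraction $t$ of its members, and assign $[m]$ to everyone else. The cost is $t\pi(S)\log(1/\pi(S))+O(t^2)$, and the gain is $t\pi(S)(R(S)-R([m]))$.

*Part 3.* Apply Appendix A.2 with $v=\log m$. The list $S(\nu)=\operatorname{supp}w$ contains $Z$ almost surely, and $\mathbb E\,R(S(\nu))\ge u$. Choose maps $\sigma_j$ into nonempty subsets, almost surely continuous at $\nu$, with $\mathbb P(\sigma_j(\nu)\ne S(\nu))\le1/j$. For each $j$, the pair $(\sigma_j(\nu_n),Z)$ converges in law to $(\sigma_j(\nu),Z)$. Take $S_n=\sigma_{j_n}(\nu_n)$, with $j_n\to\infty$ slowly enough. ∎

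## B Appendix to Section 3

### B.1 Proof of Lemma 3.1

Fix $S$. Let $\mathcal K$ be the cone of tuples $g=(g_z)_{z\in S}$, with $g_z\in\mathbb R_{\ge0}^{\mathcal X}$, for which all vectors $W_zg_z$ equal one vector $f_g$. It is polyhedral; let $g^1,\dots,g^J$ be nonzero generators. Define the sublinear function
$$\varphi(g)=\sup_{q>0}\sum_yp(y)f_g(y)\log\frac{q(y)}{p(y)},$$
where $q$ ranges over positive probability vectors.

A common garbling is a decomposition of the all-ones tuple $\mathbf1$ into elements of $\mathcal K$, one for each output. Its mutual information is the sum of their $\varphi$-values. By sublinearity,
$$I_\cap(S)=\max\Bigl\{\sum_jt_j\varphi(g^j):t\ge0,\ \sum_jt_jg^j=\mathbf1\Bigr\}.$$
Linear programming duality gives $\alpha$ with $\langle\alpha,g^j\rangle\ge\varphi(g^j)$ for all $j$, and $\langle\alpha,\mathbf1\rangle=I_\cap(S)$.

Consider the polyhedron
$$\Bigl\{\gamma\in\mathbb R^{\mathcal Y}:\ \gamma\le\log(1/p),\ \ \sum_yp(y)f_{g^j}(y)\gamma(y)\le\langle\alpha,g^j\rangle\ \text{ for all }j\Bigr\}.$$
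It contains $\log(q/p)$ for every positive $q$, and its recession cone is the nonpositive orthant. So $\log(q/p)$ is dominated by a convex combination of its finitely many vertices. By compactness, this also holds when $q$ has zeros.

For each vertex $\gamma$, the linear form $\langle\alpha,g\rangle-\sum_yp(y)f(y)\gamma(y)$ is nonnegative whenever $g\ge0$ and $W_zg_z=f$ for all $z\in S$. Farkas' lemma gives vectors $\lambda_z$ with
$$\sum_{z\in S}\lambda_z=\gamma,\qquad\sum_yp(y)W_z(x\mid y)\lambda_z(y)\le\alpha_z(x).$$
Combine these finitely many solutions with the same convex weights, chosen as Borel functions of $q$ by (F4). ∎

### B.2 Proof of Theorem 3.2

Condition on $Z=z\in S$. Put $p_z(x)=\sum_yp(y)W_z(x\mid y)$, and $a(x)=\alpha_{S,z}(x)/p_z(x)$ where $p_z(x)>0$. Where $p_z(x)=0$, Lemma 3.1 gives $\alpha_{S,z}(x)\ge0$. Hence $\mathbb E\,a(X_i)\le\sum_x\alpha_{S,z}(x)$.

Given $(U,X^n,Y^{i-1})$, the token $Y_i$ has law $p(y)W_z(X_i\mid y)/p_z(X_i)$. The partial sums of $\lambda_{S,z}(q_i,Y_i)-a(X_i)$ therefore form a supermartingale with bounded increments. Apply Azuma's inequality to it, and Hoeffding's inequality to $\sum_ia(X_i)$. This gives
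$$\mathbb P(T_{S,z}>t\mid Z=z)\le2e^{-c_1t^2/n}.$$
A union bound over the $2^{m-1}$ sets containing $z$ proves the error bound. For the score bound, sum $T_{\widehat S,z}\le t$ over $z\in\widehat S$ and use Lemma 3.1.

Let $F_1$ be the right side of (1), with $I_\cap$ in place of $R$. Draw an optimal list given $Z$, output it, and apply its optimal one-letter garbling to every feature. This gives $U_n^\star(v)\ge nF_1(v)$.

For the upper bound, let $q_i$ be the true posterior of $Y_i$ given $(U,Y^{i-1})$. The expected score is then $I(U;Y^n)$, and the score never exceeds $n\log(1/\min p)$. Choose $t=O(\sqrt{n\log n})$ so that $\mathbb P(Z\notin\widehat S)\le1/n$, and put $S'=\widehat S\cup\{Z\}$. Since $Y^n\perp Z$,
$$I(S';Z)\le I(\widehat S;Z)+H(S'\mid\widehat S)\le v+h_2(1/n)+\frac{\log m}n.$$
Consequently,
$$I(U;Y^n)\le nF_1\bigl(v+O(n^{-1}\log n)\bigr)+mt+\log(1/\min p).$$
The function $F_1$ is concave, and the argument for Theorem 2.8(2) gives it a finite initial slope. It is therefore Lipschitz, which proves the upper bound with $F_1$.

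Finally, apply both bounds at $v=0$ to the groups in any set $S$. This gives $R(S)=I_\cap(S)$, so $F_1=F$. ∎

## C Appendix to Section 4

### C.1 Proof of Proposition 4.4

Let $(D_i)$ and $(E_j)$ be independent fair bits, and put
$$Y_i=(D_i,D_{i+1},E_{2i-1},E_{2i},E_{2i+1}).$$
This is a 1-dependent Markov chain with entropy rate $3\log2$. Take two equally large groups. Both see $D_i\oplus D_{i+1}$. Group 1 also sees $(E_{2i-1},E_{2i})$, and group 2 sees $(E_{2i},E_{2i+1})$. In each case the pair is reversed when $D_i=1$.

Let $a$ complement every $D_i$ and swap every pair seen by group 1. Define $b$ likewise for group 2.

*Exact separation.* A common garbling is invariant under the versions of $a$ and $b$ that swap only the pairs with $1\le i\le n$. It is also invariant under flipping $E_1$, which group 2 does not see. Conjugating this flip by the two swaps flips any of $E_1,\dots,E_{2n+1}$. So the output depends only on the bits $D_i\oplus D_{i+1}$. Both groups see these bits, and hence $R([2])=\log2$.

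*Vanishing violation.* The involutions $a,b$ generate an infinite dihedral group. Let $\Phi$ be its $2\ell+1$ elements of word length at most $\ell=\lfloor\sqrt n\rfloor$.

The predictor guesses $D_1$ with a fair coin and undoes the reversals. Apart from the end bits, it obtains $Y$ or $aY$ in group 1, and $Y$ or $bY$ in group 2. The two possibilities are equally likely and independent of $Y$. It applies a uniform element of $\Phi$ and outputs the tokens with indices $\ell+2,\dots,n-\ell-1$. Each generator moves an $E$-bit by one position, so these tokens are computable from the features.

The output is a window of $\Gamma Y$, for a random group element $\Gamma$ independent of $Y$. Each of $\Phi a$ and $\Phi b$ has just one element outside $\Phi$. The two conditional laws of $\Gamma$ are therefore within $O(1/\ell)$ in total variation, and
$$I(U;Z\mid Y^n)\le I(\Gamma;Z)\to0.$$
Given $\Gamma$, the output is a function of $Y^n$ containing $3n-O(\ell)$ independent fair bits. Since $H(\Gamma)\le\log(2\ell+3)$, we obtain $I(U;Y^n)\ge3n\log2-O(\sqrt n)$. This matches the entropy rate. The right side of (1), in contrast, tends to $\log2$ as $v\downarrow0$. ∎
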